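# On the Limitations of Mixup, and When Temperature Scaling Removes Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Chidambaram and Ge showed that on $k$ overlapping classes, temperature scaling leaves interpolating classifiers with KL error of order $\log k$. They also showed that a variant of Mixup that mixes only nearby points has error $O(1)$, under separation and coverage assumptions. We determine how far the second result extends to Mixup with no restriction on which points are mixed. Suppose that $m$ points are mixed with Dirichlet$(\alpha)$ weights, and let $a=(m-1)\alpha$. Consider all arrangements in $\mathbb R^d$ of roughly balanced classes with bounded diameter, density and overlap. For $a<1$, we prove that the worst-case error of the Mixup-optimal classifier at temperature $T$ is
$$\log\sum_{j=1}^k j^{-(1-a)/T}+O(1).$$
Thus Mixup alone has error $a\log k+O(1)$, and in every fixed dimension the error is bounded exactly when $T+a<1$. For $a\ge1$, which includes uniform mixing, we give an example on which every order-preserving calibrator has error $\Omega(\log k)$. For $a>1$, every temperature is asymptotically no better than a uniform guess on this example. Finally, we show that the diameter bound cannot be dropped, and that the local variant of Chidambaram and Ge needs neither separation nor coverage when densities are bounded.

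## 1 Introduction

A classifier can be calibrated after training, most simply by temperature scaling (Guo et al., 2017), or during training, for instance by Mixup (Zhang et al., 2018; Thulasidasan et al., 2019). Chidambaram and Ge (2024), henceforth CG, separated the two approaches. When classes overlap, an interpolating classifier commits to one of the plausible labels, and no temperature can distinguish the other plausible label from the remaining $k-2$. This costs $\Omega(\log k)$ in KL divergence. Their *$d$-Mixup* has error $O(1)$ with no post-processing.

That positive result is limited in two ways. First, $d$-Mixup only combines points within a constant distance of each other, whereas Mixup in practice, and in CG's experiments, combines arbitrary points. Second, non-overlapping classes are assumed to be far apart, and the mixed points are assumed to cover the support in a balanced way. Together these conditions prevent unrelated classes from ever being mixed. We ask what happens without them.

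> *For which mixing distributions and which temperatures does Mixup have bounded error, however the classes are arranged?*

### 1.1 Main Contributions and Outline

For Dirichlet mixing, the answer depends only on $T$ and $a=(m-1)\alpha$. Ordinary Mixup with $\mathrm{Beta}(\alpha,\alpha)$ weights has $a=\alpha$.

| Mixing | Post-processing | Worst-case KL error |
|---|---|---|
| $a<1$ | none | $a\log k+O(1)$ |
| $a<1$ | $T>1-a$ | $(1-\frac{1-a}{T})\log k+O(1)$ |
| $a<1$ | $T=1-a$ | $\log\log k+O(1)$ |
| $a<1$ | $T<1-a$ | $O(1)$ |
| $a\ge1$ | best order-preserving map | $\Theta(\log k)$ |
| $a>1$ | best temperature | $(1-o(1))\log k$ |

Sections 2 and 3 set up the problem. Section 4.1 gives all the lower bounds in the table on a single distribution, and Section 4.2 gives the matching upper bound for every arrangement of classes. The idea is that *Mixup gives a class at distance $t$ a relative weight of order at most $t^{a-1}$*. For $a<1$ this tail decays, and a low temperature makes it summable. For $a\ge1$ it can be too flat even to rank the classes correctly. Section 4.3 examines the remaining assumptions and returns to CG's restricted objective.

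The results hold for population minimizers for every $m\ge2$. They also hold with $\mathrm{poly}(k)$ training points when $m\ge d+1$. This is the range in which the empirical loss constrains a model on a set of positive measure.

### 1.2 Related Work

**Calibration of Mixup.** The closest work is CG, from which we take the error measure, the many-class regime and the notion of a Mixup interpolator. Zhang et al. (2022) prove calibration benefits for linear models on Gaussian data. Wen et al. (2021) and Rahaman and Thiery (2021) observe that Mixup causes underconfidence, and the latter correct it by temperature scaling. Carratino et al. (2022) derive a different test-time correction. In contrast, Wang et al. (2023) find that Mixup can worsen calibration as measured after temperature scaling. We know of no earlier theorem that determines when temperature scaling repairs Mixup on many classes.

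**Manifold intrusion.** Guo et al. (2019) observed that mixed points can land in other classes. Chidambaram et al. (2022) computed the Mixup-optimal classifier and showed that it can misclassify collinear data. Liu et al. (2023) and Bouniot et al. (2025) lower bound the label noise created by mixing, and Baena et al. (2022) avoid it by mixing locally. Our lower bounds use this known mechanism. What is new is its exact cost, the proof that no arrangement is worse than a line, and the threshold beyond which order-preserving calibration fails.

## 2 Theoretical Preliminaries

**Notation.** Let $(X,Y)\sim\pi$ take values in $\mathbb R^d\times[k]$, with marginal $\pi_X$, priors $p_y$ and class densities $f_y$. Superscripts on points denote coordinates, and $\log^+=\max(\log,0)$. The parameters $d,m,\alpha,T$ and the constants $B,K,D$ below are fixed, and $k$ is large. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$, and those written $c$ or $C$, depend only on these fixed quantities.

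**Calibration.** A predictor $q$ maps $\mathbb R^d$ to probability vectors on $[k]$. Following CG, its error is
$$\mathrm{Err}(q)=\mathbb E\,d_{\mathrm{KL}}\big(\pi(\cdot\mid X),q(X)\big)=\mathbb E[-\log q_Y(X)]-\mathrm{Ent}(Y\mid X),$$
where $\mathrm{Ent}$ is Shannon entropy. We call $-\log q_Y(X)$ the loss. A uniform guess has error at most $\log k$.

Dividing the logits by a temperature $T$ gives
$$q^{(T)}_y=q_y^{1/T}\Big/\sum_s q_s^{1/T}.$$
More generally, $q'$ is an *order-preserving calibration* of $q$ if $q_s(x)>q_y(x)$ implies $q'_s(x)\ge q'_y(x)$ (cf. Rahimi et al., 2020). Subject to this, $q'$ may depend on $x$ and $\pi$ in any way.

## 3 Training Approaches

### 3.1 Mixup

Let $(X_i,Y_i)_{i\le m}$ be independent draws from $\pi$, and let $\lambda\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ be independent of them. The population Mixup loss is
$$J(q)=-\mathbb E\sum_{i=1}^m\lambda_i\log q_{Y_i}\Big(\sum_{j=1}^m\lambda_jX_j\Big).$$
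The empirical loss averages instead over all ordered $m$-tuples of distinct points from a sample of size $N$.

We use a standard size-biasing identity (for $m=2$, see Huszár, 2017). By symmetry, the sum over $i$ can be replaced by $m$ times its first term. The factor $m\lambda_1$ turns the law of $\lambda$ into $\mathrm{Dir}(\alpha+1,\alpha,\dots,\alpha)$. Hence $J(q)=-\mathbb E\log q_Y(Z)$, where
$$Z=(1-S)X+SW,\qquad W=\sum_{i=2}^mV_iX_i. \tag{3.1}$$
Here $S\sim\mathrm{Beta}(a,\alpha+1)$, $V\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, $(X,Y)\sim\pi$ and $X_2,\dots,X_m$ are independent.

Let $\xi_y(z)$ be the joint density of $(Z,Y)$, and let $\xi=\sum_y\xi_y$. The minimizer of $J$ is the conditional law of $Y$ given $Z$:
$$q^*_y(z)=\xi_y(z)/\xi(z).$$

### 3.2 Restricted $d$-Mixup

CG's objective has $m=d+1$ and $\alpha=1$, and keeps only *allowed* tuples. A tuple is allowed if its pairwise distances are at most a constant $D>0$, and the vectors $x_i-x_{d+1}$, $i\le d$, are nonzero with pairwise cosines at most $1/(2d)$. The minimizer is again $q^*_y=\xi_y/\xi$, where $\xi_y$ now counts only allowed tuples. We use this objective only in Theorem 4.8.

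### 3.3 Interpolators and Finite Samples

**Definition 3.1.** Fix $K\ge2$. A predictor $q$ is *within $\varepsilon$ of $q^*$* if $\max_y|q_y-q^*_y|\le\varepsilon$ outside a set of $\pi_X$-measure at most $K/\log k$.

- It is *accurate* if it is within $k^{-2}$ of $q^*$.
- It is a *Mixup interpolator* if $q=q^*$, or if it is within $K/k$ of $q^*$ and $q_y\ge k^{-K}$ everywhere.

The tolerance $O(1/k)$ is CG's. Some floor on $q$ is needed with it, since otherwise the KL error could be infinite.

**Lemma 3.2 (Finite samples).** *Let $m\ge d+1$. In the setting of each proposition and theorem of Section 4, there is a constant $C$ such that the following holds for $K\ge C$ and $N\ge k^C$. With probability at least $1-1/k$, every minimizer of the empirical loss is accurate.*

Consequently, a model that respects the floor and matches the empirical minimizer up to $O(1/k)$ on the mixed points is a Mixup interpolator.

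## 4 Main Theoretical Results

Full proofs are in Appendix A. For $a<1$, write
$$\gamma=\frac{1-a}{T},\qquad H_k=\sum_{j=1}^kj^{-\gamma}.$$

### 4.1 Warm-Up: A Chain of Classes

CG's introductory example consists of overlapping pairs of intervals, with a spacing of $k$ between pairs. We close the gaps and make the two classes of a pair unequally likely.

**Definition 4.1 (Chain).** Let $k=2n$, and let $X$ be uniform on $[0,n)\times[0,1]^{d-1}$. On the cell $[j-1,j)\times[0,1]^{d-1}$, the label is $2j-1$ with probability $2/3$ (the *majority* class) and $2j$ with probability $1/3$ (the *minority* class).

The chain belongs to CG's general family of overlapping distributions, and their obstruction to temperature scaling is present. Suppose a predictor singles out one class at each point and treats the others equally. At every temperature, one of the two correct classes then has probability at most $1/(k-1)$. The error is therefore at least $\frac13\log k-O(1)$. Mixup without temperature scaling fails on the chain as well.

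**Proposition 4.2.** *Let $a<1$. On the chain, every Mixup interpolator satisfies*
$$\mathrm{Err}(q^{(T)})\ge\log H_k-O(1).$$
*In particular, $\mathrm{Err}(q)\ge a\log k-O(1)$.*

**Proof Sketch.** In (3.1), the point $X$ moves by about $Sn$ cells, and $S$ has density of order $s^{a-1}$ near zero. A class $j$ cells away thus receives about $j^{a-1}$ times the weight of a correct class. Raising these ratios to the power $1/T$ and summing gives $H_k$.

**Proposition 4.3.** *Let $a\ge1$, and let $q$ be accurate on the chain.*

1. *Every order-preserving calibration $q'$ of $q$ has $\mathrm{Err}(q')\ge(\frac16-o(1))\log k$.*
2. *If $a>1$, then $\mathrm{Err}(q^{(T)})\ge(1-o(1))\log k$, even if $T>0$ depends on $k$, $\pi$ and the input.*

**Proof Sketch.** The weights now decay at most logarithmically with distance. Polynomially many incorrect majority classes therefore outrank the correct minority class.

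Uniform weights have $a=m-1$. Part 1 thus covers ordinary Mixup with uniform $\lambda$, and part 2 covers uniform mixing of three or more points.

### 4.2 Generalizing to Arbitrary Arrangements

One might expect worse examples than the chain. In $\mathbb R^d$, of order $t^d$ classes can lie within distance $t$ of a point, and many mixing segments can be focused on one place. We show that no such construction does more harm.

**Definition 4.4 (Bounded classes).** Fix $B\ge\max(2,\sqrt d)$. Let $\mathcal P_k$ consist of the distributions with the following properties.

1. (Balance) $1/(Bk)\le p_y\le B/k$ for all $y$.
2. (Bounded density and overlap) $\sum_yf_y\le B$ everywhere.
3. (Bounded diameter) Each $f_y$ vanishes outside a compact set $\Omega_y$ of diameter at most $B$.

The chain lies in $\mathcal P_k$. The definition does not restrict the positions of the classes or the diameter of their union. It requires no smoothness, convexity or lower bound on the densities.

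**Theorem 4.5.** *Let $a<1$. For every $\pi\in\mathcal P_k$, every Mixup interpolator satisfies*
$$\mathrm{Err}(q^{(T)})\le\log H_k+O(1).$$

**Proof Sketch.** We measure the weights $\xi_y(z)$ in units of $U(z)/k$, where $U(z)=\mathbb E(1+\|z-W\|)^{-a}$. In these units we prove three estimates.

- The correct class has weight of constant order, in logarithmic mean.
- Each class at distance $t\ge1$ has weight $O(t^{a-1})$.
- All classes within distance $t$ together have weight $O(t^a)$, on average over $z$.

The third estimate removes the dimension from the exponent. We obtain it by counting the mixing mass sent by each point instead of the mass received. The last two estimates show that classes at distance about $t$ contribute $O(t^{1-\gamma})$ after scaling, as on the chain.

Since $\log H_k$ is bounded exactly when $\gamma>1$, Theorem 4.5 and Propositions 4.2 and 4.3 give the table in Section 1.1 and the following characterization.

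**Corollary 4.6.** *For fixed $T$, the error of $(q^*)^{(T)}$ is bounded uniformly in $k$ and $\pi\in\mathcal P_k$ if and only if*
$$T+(m-1)\alpha<1.$$
*With the best temperature for each $\pi$, it is bounded if and only if $(m-1)\alpha<1$.*

### 4.3 Which Assumptions Are Needed?

The only geometric condition in Theorem 4.5 is the diameter bound. Without it, no fixed $\alpha$ works.

**Theorem 4.7.** *Let $d\ge2$ and $a<1$. For $k=4\ell^2$, there is a distribution with equal priors in which the classes form pairs, each pair uniform on its own box of unit volume, with the following property. Every order-preserving calibration $q'$ of an accurate predictor has*
$$\mathrm{Err}(q')\ge\Big(\frac a{4-2a}-o(1)\Big)\log k.$$

**Proof Sketch.** We interleave thin slabs with thicker bars of the same volume. Mixing pushes points out of a slab much faster than out of a bar. Inside a slab, polynomially many bars then outrank the correct classes.

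This distribution satisfies conditions 1 and 2 of Definition 4.4 and lies in CG's general family. Together with Proposition 4.3, it shows that for $d\ge2$, no fixed Dirichlet Mixup followed by order-preserving calibration has bounded error on that whole family.

In the other direction, CG remark that they would have preferred an assumption on $\pi$ alone to their assumptions about the mixed points. Definition 4.4 provides one.

**Theorem 4.8.** *Consider restricted $d$-Mixup with any fixed $D>0$. For every $\pi\in\mathcal P_k$, every Mixup interpolator has $\mathrm{Err}(q)=O(1)$.*

**Proof Sketch.** The total weight at a typical point is $O(k^{-d-1})$. Allowed simplices drawn entirely from the correct class already supply weight of this order, in logarithmic mean.

Compared with CG's theorem, this drops separation, coverage and balance of the mixed points. In exchange, it asks for bounded densities everywhere and not only on overlaps.

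## 5 Conclusion

The bounded error of $d$-Mixup comes from its restriction on which points are mixed. Without that restriction, Mixup alone has worst-case error of order $\log k$. Temperature scaling restores a bounded error exactly when $T+(m-1)\alpha<1$, so uniform two-point mixing lies on the boundary and fails.

The threshold does not depend on $d$, but our additive constants do. We have not determined the best constant in front of $\log k$ at $a=1$. For $m\le d$, our statements concern predictors close to the population minimizer, and we do not prove that trained networks are of this kind.

## A Full Proofs

Throughout, $\beta=1/T$. Bounds on densities are needed only almost everywhere.

### A.1 Proofs of Propositions 4.2 and 4.3 and Theorem 4.7

Unrestricted Mixup commutes with invertible affine maps of the input. In this subsection we may therefore take $X$ uniform on $[0,1]^d$. For an interior point $z$, let $\delta=\delta(z)\le1/2$ be its distance to the boundary. Then $\mathbb P(\delta(X)\le u)\le2du$.

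For a box $Q$, let $\kappa_Q(z)$ be the density of $Z$ at $z$ on the event $X\in Q$. If $Q$ is a cell on which class $y$ has conditional probability $w$, and $y$ occurs nowhere else, then $\xi_y=w\kappa_Q$.

**Lemma A.1.**

1. $\delta^a\lesssim\xi(z)\lesssim1$.
2. *If $a<1$ and $Q=I\times[0,1]^{d-1}$ with $|I|=1/n$, then $\kappa_Q(z)\lesssim n^{-a}$.*
3. *Let $Q=I_1\times\dots\times I_\rho\times[0,1]^{d-\rho}$, where $I_i\subset[z^i-t,z^i+t]$ and $t\le\delta^2/4$. Then $\kappa_Q(z)\gtrsim\delta^\rho\,\mathrm{vol}(Q)\,t^{a-\rho}$.*

*Proof.* Condition on $S$, $V$ and $X\in Q$. The coordinates of $Z$ are then independent. Some $V_i$ is at least $1/(m-1)$, so a coordinate in which $Q$ has side length $b$ has density at most
$$\min\Big\{\frac1{(1-S)b},\ \frac{m-1}S\Big\}.$$
For $b=1$ this is at most $m$. If $b=1$ and $S\le\delta$, the density at $z^i$ equals $1/(1-S)$, because $(z^i-Sw)/(1-S)\in[0,1]$ for all $w\in[0,1]$. Since $\mathbb P(S\le\delta)\gtrsim\delta^a$, part 1 follows by taking $Q$ to be the whole cube.

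For part 2, the same upper bound gives
$$\kappa_Q\lesssim n^{-1}\,\mathbb E\min(n,1/S)\lesssim n^{-a}.$$

For part 3, restrict to the event that $V_2\ge1-\delta/2$ and $2t/\delta\le S\le4t/\delta$. It has probability $\gtrsim\delta^a(t/\delta)^a=t^a$, and on it $S\le\delta$. By the argument above, each $W^i$ has conditional density $1/V_2\ge1$ on $[\delta/2,1-\delta/2]$. For $i\le\rho$, the equation $Z^i=z^i$ reads
$$W^i=z^i+(1-S)(z^i-X^i)/S,$$
and the right side lies in that interval. So each of the first $\rho$ coordinates has density at least $1/S\ge\delta/(4t)$ at $z^i$. Each remaining coordinate has density at least $1$. Multiplying these bounds proves part 3. ∎

On the rescaled chain, the cells are slabs of width $1/n$.

**Proof of Proposition 4.2.** Fix $z$ with $\max_y|q_y(z)-q^*_y(z)|\le K/k$. By parts 1 and 2 of Lemma A.1, both classes of the cell containing $z$ have
$$q_y(z)\lesssim\delta^{-a}n^{-a}.$$
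For $1\le j\le\delta^2n/4$, consider the cell $j-1$ steps to the right of that cell. By parts 1 and 3, with $\rho=1$ and $t=j/n$, its classes have
$$q^*_y(z)\gtrsim\delta\,n^{-1}(j/n)^{a-1}=\delta\,n^{-a}j^{a-1}.$$

Put $C_0=\max\{2,1/(1-a)\}$ and $L=\lfloor c\delta^{C_0}n\rfloor$. If $c$ is small, these classes have $q^*_y(z)\ge2K/k$ for all $j\le L$, and hence $q_y(z)\ge q^*_y(z)/2$. So if $L\ge1$, the loss of $q^{(T)}$ at $z$, for either correct label, is at least $\log H_L-C\log(1/\delta)$.

The terms of $H_k$ decrease, so $H_k\le(k/L)H_L\lesssim\delta^{-C_0}H_L$. The loss is therefore at least
$$\log H_k-C\log(1/\delta).$$
This also holds when $L=0$, since then $\log H_k\le\log k\lesssim\log(1/\delta)$ and the loss is nonnegative.

Now average over $z$. We have $\mathbb E\log(1/\delta)=O(1)$. The exceptional set of Definition 3.1 costs at most $(K/\log k)\log H_k\le K$. Finally, $\mathrm{Ent}(Y\mid X)\le\log2$. ∎

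**Proof of Proposition 4.3.** Fix an interior point $z$. Let $\psi(u)$ be the density of $Z$ at $z$ given $X^1=u$. It does not depend on $n$, and $\kappa_Q(z)=\int_I\psi$ for $Q=I\times[0,1]^{d-1}$.

Let $h_V$ be the density of $W^1$ given $V$. It is a uniform density or a convolution of uniform densities. So it is bounded by $m-1$, and it is continuous and positive on $(0,1)$. The same holds for $h=\mathbb Eh_V$. As in Lemma A.1,
$$\psi(u)=\mathbb E\Big[\frac{g(S,V)}S\,h_V\Big(z^1+\frac{(1-S)(z^1-u)}S\Big)\Big].$$
Here $g\le m^{d-1}$ is the product of the densities of the other coordinates, and $g=(1-S)^{1-d}$ for $S\le\delta$.

If $a>1$, then $\mathbb E[1/S]<\infty$. Dominated convergence gives $\psi(u)\to\psi(z^1)\in(0,\infty)$ as $u\to z^1$.

If $a=1$, put $\varepsilon=|u-z^1|$. Then
$$\psi(u)=(\alpha+1)\int_0^\delta(1-s)^{\alpha+1-d}\,h\Big(z^1+\frac{(1-s)(z^1-u)}s\Big)\frac{ds}s+O(1/\delta).$$
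The integrand vanishes for $s<\varepsilon/2$. For large fixed $M$, the ranges $[\varepsilon/2,M\varepsilon]$ and $[1/M,\delta]$ contribute $O(\log M)$. On $[M\varepsilon,1/M]$, the factor multiplying $ds/s$ is uniformly as close to $h(z^1)$ as we wish when $M$ is large. Hence
$$\psi(u)\sim(\alpha+1)h(z^1)\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.$$

Fix $\theta\in(0,1)$. Let $Q_0$ be the cell containing $z$, and call a cell *near* if it is within $n^\theta$ steps of $Q_0$. For large $n$ there are at least $n^\theta$ near cells. The average of $\log(1/\varepsilon)$ is $\log n+O(1)$ on $Q_0$, and at least $(1-\theta)\log n-\log2$ on a near cell. Uniformly over near cells $Q$, we conclude that
$$\frac{\kappa_Q(z)}{\kappa_{Q_0}(z)}\ge\begin{cases}1-o(1),&a>1,\\1-\theta-o(1),&a=1.\end{cases}\tag{A.1}$$
The classes of near cells have $q^*_y(z)\ge c(z)/k$ for some $c(z)>0$. Additive errors of $k^{-2}$ therefore change their probabilities by factors $1+o(1)$.

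Let $q(z)$ be any vector within $k^{-2}$ of $q^*(z)$ in each entry. Let $q_+$ and $q_-$ be its entries for the majority and minority classes of $Q_0$, so that $q_-=(\frac12+o(1))q_+$.

For part 1, take $\theta<1/2$. By (A.1), for large $n$ the majority class of every near cell has probability greater than $q_-$. An order-preserving calibration thus gives the minority class of $Q_0$ probability at most $n^{-\theta}$. The expected loss at $z$ is at least $\frac\theta3\log n$.

For part 2, take any $\theta<1$. For large $n$, the majority class of every near cell has probability at least $q_+^{2/3}q_-^{1/3}=(2^{-1/3}+o(1))q_+$. Simultaneously for all $\beta>0$, the expected loss at $z$ is then
$$\log\sum_y\Big(\frac{q_y(z)}{q_+^{2/3}q_-^{1/3}}\Big)^\beta\ge\theta\log n.$$

In both parts, the threshold on $n$ depends only on $z$ and $\theta$. For an accurate predictor, the bounds therefore hold on a set of measure $1-o(1)$. Average over $z$, subtract $\mathrm{Ent}(Y\mid X)\le\log2$, and let $\theta$ increase to $1/2$ or $1$ respectively. ∎

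**Proof of Theorem 4.7.** Let $n=2\ell^2$. Cut the cube along its first coordinate into $2\ell$ equal layers. Cut each odd layer along the first coordinate into $\ell$ *slabs* of width $1/n$. Cut each even layer along the second coordinate into $\ell$ *bars* of width $1/\ell$. Place two equally likely classes on each of these $n$ cells. All cells have volume $1/n$, so dilating by $n^{1/d}$ gives a distribution of the stated form.

Fix a small $\delta_0>0$, and let $z$ lie in a slab with $\delta(z)\ge\delta_0$. By Lemma A.1(2), this slab has $\kappa_Q(z)\le C_1\ell^{-2a}$. Put
$$t=c_1\ell^{-(2-2a)/(2-a)},$$
so that $t\to0$ and $t\ell\to\infty$. The number of bars whose first two coordinates stay within $t$ of those of $z$ is
$$\gtrsim(t\ell)^2\gtrsim c_1^2\,k^{a/(2-a)}.$$
By Lemma A.1(3) with $\rho=2$, each such bar $Q'$ has
$$\kappa_{Q'}(z)\gtrsim\delta_0^2\,\ell^{-2}t^{a-2}=\delta_0^2\,c_1^{a-2}\ell^{-2a}.$$

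Choose $c_1$, depending on $\delta_0$, so small that $\kappa_{Q'}(z)\ge2C_1\ell^{-2a}$. Since $\xi\lesssim1$, the classes of these bars exceed both correct classes under $q^*$ by $\gtrsim k^{-a}$. This gap survives errors of $k^{-2}$.

Outside the exceptional set, the loss of $q'$ at $z$ is therefore at least $(\frac a{2-a}-o(1))\log k$. Such points $z$ have measure at least $\frac12-2d\delta_0-o(1)$. Subtract $\mathrm{Ent}(Y\mid X)=\log2$ and let $\delta_0\to0$. ∎

### A.2 Weight Lemmas and Proof of Theorem 4.5

After rescaling and enlarging $B$, we may assume that every $\Omega_y$ has diameter at most $1$. Let $a<1$, and define
$$U(z)=\mathbb E(1+\|z-W\|)^{-a},\qquad r_y(z)=\frac{k\,\xi_y(z)}{U(z)},\qquad t_y(z)=1+\mathrm{dist}(z,\Omega_y).$$
Conditioning on $(S,W)$ in (3.1) and substituting $\tau=S/(1-S)$ gives
$$\xi_y(z)=c\,p_y\,\mathbb E_W\int_0^\infty\tau^{a-1}(1+\tau)^{d-1-a-\alpha}f_y\big(z+\tau(z-W)\big)\,d\tau.\tag{A.2}$$

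**Lemma A.2 (One class).** $r_y(z)\lesssim t_y(z)^{a-1}$.

*Proof.* Let $t=\mathrm{dist}(z,\Omega_y)$. We split $\xi_y$ according to whether $S\le1/2$.

The part with $S\le1/2$ is the range $\tau\le1$ of (A.2). With $b=\|z-W\|$, the integrand vanishes unless $t\le\tau b\le t+1$. If $b\ge1$, the integral is
$$\lesssim b^{-a}\big((t+1)^a-t^a\big)\lesssim(1+b)^{-a}(1+t)^{a-1}.$$
If $b<1$, the integral is $O(1)$ and vanishes unless $t<1$, so the same final bound holds. Averaging over $W$ bounds this part by $Cp_y(1+t)^{a-1}U(z)$.

For the part with $S>1/2$, condition on $Y=y$, on $X=x\in\Omega_y$, on $V$, and on $Y_2,\dots,Y_m$. Then $W$ has a density $h\le B(m-1)^d$ supported on $\sum_iV_i\Omega_{Y_i}$, a set of diameter at most $1$. Let $b$ be the distance from $z$ to this set. Substituting $\tau=(1-S)/S$, the conditional contribution to the density of $Z$ is
$$\lesssim\int_0^1h\big(z+\tau(z-x)\big)\,d\tau\lesssim(1+t)^{-1}\mathbf 1\{b\le t+1\}.$$
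The last step holds because the integrand vanishes unless $b\le\tau\|z-x\|\le b+1$, while $t\le\|z-x\|\le t+1$.

The event $b\le t+1$ implies $\|z-W\|\le t+2$. By Markov's inequality, its probability is at most $(t+3)^aU(z)$. So this part is also at most $Cp_y(1+t)^{a-1}U(z)$. Since $kp_y\le B$, the lemma follows. ∎

**Lemma A.3 (All nearby classes).** *For $t\ge1$,*
$$\int\sum_{y:\,t_y(z)\le t}r_y(z)\,d\pi_X(z)\lesssim t^a.$$

*Proof.* The density of $\pi_X$ is at most $B^2/k$, and $\xi_y$ is the joint density of $(Z,Y)$. The left side is therefore at most
$$B^2\,\mathbb E\frac{\mathbf 1\{t_Y(Z)\le t\}}{U(Z)}\le B^2\,\mathbb E\frac{\mathbf 1\{\|Z-X\|\le t\}}{U(Z)}.$$
Put $U_t(x)=\mathbb E(2t+\|x-W\|)^{-a}$. When $\|Z-X\|\le t$, the triangle inequality gives $U(Z)\ge U_t(X)$.

On the other hand, $\|Z-X\|=S\|X-W\|$ and $\mathbb P(S\le u)\lesssim\min(1,u)^a$. Since $\min(1,t/b)\le3t/(2t+b)$, we get
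$$\mathbb P\big(\|Z-X\|\le t\mid X\big)\lesssim t^a\,U_t(X).$$
After conditioning on $X$, the two factors $U_t(X)$ cancel. ∎

To bound the weight of the correct class from below, we show that few points have little mass ahead of them along a flow. The argument is of the kind used for one-sided maximal inequalities.

**Lemma A.4.** *Let $f$ be a probability density vanishing outside a set $\Omega$ of diameter at most $1$. Let $(\Phi_v)_{v\in\mathbb R}$ be a continuous one-parameter group of affine maps. Suppose that for $v\in[0,1]$, the Jacobian of $\Phi_v$ is at most $e^d$ and $\|\Phi_{-v}z-z\|\le1$ on $\Omega$. Then $I(z)=\int_0^1f(\Phi_vz)\,dv$ satisfies*
$$\mathbb P_{z\sim f}\big(I(z)\le\varepsilon\big)\le(4e)^d\varepsilon.$$

*Proof.* Let $A=\{I\le\varepsilon\}$, and fix $x$. If $u\in[0,1]$ and $\Phi_ux\in A$, then $\int_u^1f(\Phi_vx)\,dv\le I(\Phi_ux)\le\varepsilon$. Letting $u$ decrease to the infimum of such values gives
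$$\int_0^1(f\mathbf 1_A)(\Phi_vx)\,dv\le\varepsilon.$$
This inequality is trivial if there is no such $u$.

Integrate it over $x$ in the closed $1$-neighborhood of $\Omega$. That neighborhood has volume at most $4^d$ and contains $\Phi_{-v}\Omega$ for every $v\in[0,1]$. Changing variables for each $v$ gives $e^{-d}\int_Af\le4^d\varepsilon$. ∎

**Lemma A.5 (The correct class).** $\mathbb E\log^+(1/r_Y(X))=O(1)$.

*Proof.* Fix $y$. For $w\in\mathbb R^d$, put $L_w=1+\mathrm{dist}(w,\Omega_y)$. For $z\in\Omega_y$ we have
$$\|z-w\|\le L_w\le1+\|z-w\|.$$
The first inequality shows that $\Phi_vz=w+e^{v/L_w}(z-w)$ satisfies the hypotheses of Lemma A.4 with $f=f_y$. Let $I_w\le B$ be the corresponding integral. The tail bound of that lemma gives
$$\mathbb E_{z\sim f_y}\log\big(B/I_w(z)\big)=O(1),\qquad\text{uniformly in }w.\tag{A.3}$$

In (A.2), substitute $1+\tau=e^{v/L_W}$ and keep only $v\in[0,1]$. On this range $\tau\le2/L_W$ and $d\tau\ge dv/L_W$. Since $a<1$, we obtain
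$$k\,\xi_y(z)\gtrsim\mathbb E\big[L_W^{-a}I_W(z)\big].$$
The second inequality for $L_w$ gives $U(z)\le\mathbb EL_W^{-a}$ on $\Omega_y$. Hence $r_y(z)\gtrsim\int I_w(z)\,d\nu(w)$, where $\nu$ is the law of $W$ reweighted by $L_w^{-a}$ and normalized. By Jensen's inequality,
$$\log^+\big(1/r_y(z)\big)\le C+\int\log\big(B/I_w(z)\big)\,d\nu(w).$$
The measure $\nu$ does not depend on $z$. Averaging over $z\sim f_y$ and applying (A.3) completes the proof. ∎

**Proof of Theorem 4.5.** All functions below are evaluated at $X$, where $(X,Y)\sim\pi$. Let $R=\sum_yr_y$, so that $q^*_y=r_y/R$. Note that $H_k\ge\max(1,k^{1-\gamma})$.

*Step 1: moments.* We claim that
$$\mathbb E\sum_yr_y^\beta\lesssim H_k,\qquad\mathbb ER\lesssim k^a.\tag{A.4}$$
First let $\beta\ge1$. For $t=1,2,4,\dots$, consider the classes with $t/2<t_y\le t$. By Lemmas A.2 and A.3, their expected contribution is
$$\lesssim t^{(a-1)(\beta-1)}\,t^a=t^{1-\gamma}.$$
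By Lemma A.2 alone, it is also $\lesssim kt^{-\gamma}$. Use the first bound for $t\le k$ and the second for $t>k$. The sum is $\lesssim H_k+k^{1-\gamma}\lesssim H_k$. The case $\beta=1$ gives $\mathbb ER\lesssim k^a$.

For $\beta<1$, concavity gives $\mathbb E\sum_yr_y^\beta\le k^{1-\beta}(\mathbb ER)^\beta\lesssim k^{1-\gamma}$. This proves (A.4).

*Step 2: the exact minimizer.* The loss of $q^{(T)}$ equals
$$-\beta\log(Rq_Y)+\log\sum_y(Rq_y)^\beta.\tag{A.5}$$
For $q=q^*$ we have $Rq_y=r_y$. Lemma A.5, Jensen's inequality and (A.4) bound the expectation of (A.5) by $\log H_k+O(1)$. The error is at most the expected loss.

*Step 3: other interpolators.* Let $G$ be the event that $\max_y|q_y-q^*_y|\le K/k$ and $r_Y\ge2KR/k$. If the second condition fails, then
$$\log^+(1/r_Y)+\log^+(R/k^a)\ge(1-a)\log k-\log(2K).$$
The left side has bounded mean by Lemma A.5 and (A.4). Hence $\mathbb P(G^c)\lesssim1/\log k$. The floor on $q$ bounds the loss by $(1+\beta K)\log k$, so $G^c$ contributes $O(1)$.

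On $G$ we have $Rq_Y\ge r_Y/2$, and $Rq_y\le r_y+KR/k$ for all $y$. Thus
$$\sum_y(Rq_y)^\beta\lesssim\sum_yr_y^\beta+k^{1-\gamma}(R/k^a)^\beta.$$
So on $G$, the loss (A.5) is at most
$$\log H_k+C+\beta\log^+\frac1{r_Y}+\log^+\frac{\sum_yr_y^\beta}{H_k}+\beta\log^+\frac R{k^a}.$$
The last three terms have bounded means, again by Lemma A.5 and (A.4). ∎

### A.3 Proof of Theorem 4.8

Rescale as in Appendix A.2, rescaling $D$ as well. We leave $\xi$ unnormalized, so that $\int\xi$ is the probability that a tuple is allowed. In an allowed tuple, the first $d$ points lie within distance $D$ of the last. Since $\pi_X$ has density $\lesssim1/k$, we get $\int\xi\lesssim k^{-d}$ and
$$\mathbb E\,\xi(X)\lesssim k^{-d-1}.\tag{A.6}$$

Let $P_y(z)$ be the probability that $d+1$ independent draws from $f_y$ form an allowed tuple whose convex hull contains $z$. Such a simplex has volume at most $1$, and the mixed point is uniform on it. Therefore
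$$\xi_y(z)\gtrsim k^{-d-1}P_y(z).\tag{A.7}$$
We claim that for $0<\varepsilon\le1$,
$$\mathbb P_{z\sim f_y}\big(P_y(z)<c\,\varepsilon^{d^2+2d}\big)\lesssim\varepsilon.\tag{A.8}$$

Let $u_1,\dots,u_d$ be the standard basis, and let $u_{d+1}=-(1,\dots,1)/\sqrt d$. Let $\Gamma_i$ be the cone of nonzero vectors whose direction is within $\eta$ of $u_i$. The origin is interior to the convex hull of the $u_i$, and $u_1,\dots,u_d$ are orthogonal. So for small $\eta=\eta(d)$, any points $x_i\in z+\Gamma_i$ have the following properties.

- Their convex hull contains $z$.
- They form an allowed tuple, provided that all lie within $\rho_0=\min(1,D/2)$ of $z$ and $\|x_{d+1}-z\|\le\eta\min_{i\le d}\|x_i-z\|$.

For $\rho\le1$, let $M_i(z,\rho)$ be the $f_y$-mass of the points of $z+\Gamma_i$ within distance $\rho$ of $z$. For each unit vector $u\in\Gamma_i$, apply Lemma A.4 to the translations $\Phi_vz=z+v\rho u$. By Markov's inequality, with probability $1-O(\varepsilon)$ over $z\sim f_y$, at least half of these directions satisfy
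$$\int_0^1f_y(z+v\rho u)\,dv>\varepsilon.$$
The range $v\le\varepsilon/(2B)$ contributes at most $\varepsilon/2$. For such directions, therefore, $\int_0^1v^{d-1}f_y(z+v\rho u)\,dv\gtrsim\varepsilon^d$. In polar coordinates this says that
$$M_i(z,\rho)\gtrsim(\rho\varepsilon)^d\qquad\text{with probability }1-O(\varepsilon).$$

For $i\le d$, use this with $\rho=\rho_0$. For a small constant $c_2\le\rho_0$, deleting the ball of radius $c_2\varepsilon$ about $z$ still leaves mass $\gtrsim\varepsilon^d$, because $f_y\le B$. For $i=d+1$, use it with $\rho=\eta c_2\varepsilon$, which gives mass $\gtrsim\varepsilon^{2d}$. Any choice of one point from each of these $d+1$ regions is allowed and has $z$ in its hull. This proves (A.8).

By (A.8), $\mathbb E\log(1/P_Y(X))=O(1)$. With (A.6), (A.7) and Jensen's inequality, this gives $\mathbb E[-\log q^*_Y(X)]=O(1)$.

For any other interpolator, Markov's inequality gives $\mathbb P(q^*_Y(X)<2K/k)\lesssim1/\log k$. So $q_Y\ge q^*_Y/2$ except on an event of probability $O(1/\log k)$. On that event the loss is at most $K\log k$. Hence $\mathrm{Err}(q)=O(1)$. ∎

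### A.4 Proof of Lemma 3.2

We use the rescalings made in the preceding proofs. In each setting, two facts hold.

**(i)** The measure $\pi_X$ has density $O(1)$, and it gives mass $O(u)$ to the $u$-neighborhood of any hyperplane. Indeed, it is a mixture of bounded densities with supports of bounded diameter.

**(ii)** We have $\xi(X)\ge k^{-m-1}$ except with probability $O(1/\log k)$. On the cube, this follows from Lemma A.1(1). For Theorem 4.8, it follows from (A.7) and (A.8). For Theorem 4.5, the event $Y_2=\dots=Y_m=y$ shows that $U\gtrsim k^{1-m}$ on $\Omega_y$. Hence $\xi(X)\gtrsim k^{-m}r_Y(X)$, and Lemma A.5 applies.

For a labelled tuple $(x_i,y_i)_{i\le m}$, let $h_y$ be the density of the measure
$$A\mapsto\mathbb E_\lambda\Big[\sum_{i:\,y_i=y}\lambda_i\,\mathbf 1\Big\{\sum_j\lambda_jx_j\in A\Big\}\Big].$$
It exists almost surely because $m\ge d+1$. For the restricted objective, set $h_y=0$ on tuples that are not allowed. Then $\xi_y=\mathbb Eh_y$.

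Let $\hat\xi_y$ be the average of $h_y$ over the sample tuples, and put $\hat\xi=\sum_y\hat\xi_y$ and $h=\sum_yh_y$. By pointwise minimization of cross-entropy, every empirical minimizer equals $\hat\xi_y/\hat\xi$ almost everywhere on $\{\hat\xi>0\}$.

Put $\varepsilon=\min(\alpha,1)/2$. We first show that
$$\mathbb E\int h^{1+\varepsilon}\,dz=O(1).\tag{A.9}$$
Let $\Delta=|\det(x_2-x_1,\dots,x_{d+1}-x_1)|$. It is the product, over $i\le d$, of the distances from $x_{i+1}$ to the affine span of $x_1,\dots,x_i$. By (i) and successive conditioning, $\mathbb E\Delta^{-\varepsilon}=O(1)$.

If $m=d+1$, a change of variables gives $\int h^{1+\varepsilon}\lesssim\Delta^{-\varepsilon}$. Here we use that the Dirichlet density lies in $L^{1+\varepsilon}$, because $(1+\varepsilon)(\alpha-1)>-1$.

If $m>d+1$, write the mixed point as $\Lambda Z'+(1-\Lambda)Z''$, where $Z'$ is the Dirichlet mixture of the first $d+1$ points and $\Lambda$ is their total weight. Given the tuple, $\Lambda$, $Z'$ and $Z''$ are independent, and $\Lambda\sim\mathrm{Beta}((d+1)\alpha,(m-d-1)\alpha)$. Jensen's inequality gives $\int h^{1+\varepsilon}\lesssim\Delta^{-\varepsilon}\,\mathbb E\Lambda^{-d\varepsilon}$. The last expectation is finite because $d\varepsilon<(d+1)\alpha$. This proves (A.9).

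Following Hoeffding (1963), write $\hat\xi_y$ as an average, over permutations of the sample, of means over $\lfloor N/m\rfloor$ disjoint tuples. The inequality of von Bahr and Esseen (1965) states that independent centered variables $\zeta_i$ satisfy
$$\mathbb E\Big|\sum_i\zeta_i\Big|^s\le2\sum_i\mathbb E|\zeta_i|^s\qquad(1\le s\le2).$$
With Jensen's inequality, it gives $\mathbb E|\hat\xi_y(z)-\xi_y(z)|^{1+\varepsilon}\lesssim N^{-\varepsilon}\,\mathbb Eh_y(z)^{1+\varepsilon}$. Since $\sum_yh_y^{1+\varepsilon}\le h^{1+\varepsilon}$, facts (i) and (A.9) imply
$$\mathbb E\int\sum_y|\hat\xi_y-\xi_y|^{1+\varepsilon}\,d\pi_X\lesssim N^{-\varepsilon}.$$

Let $\eta=k^{-m-5}$ and $N\ge k^C$ with $C$ large. By Markov's inequality, with probability at least $1-1/k$ we have $\max_y|\hat\xi_y-\xi_y|\le\eta$ outside a set of $\pi_X$-measure $1/k$. Wherever this holds and $\xi\ge k^{-m-1}$,
$$\Big|\frac{\hat\xi_y}{\hat\xi}-q^*_y\Big|\le\frac{(k+1)\eta}{k^{-m-1}-k\eta}\le k^{-2}.$$
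By (ii), the remaining set has measure $O(1/\log k)$. ∎
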